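\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\E}{E}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}

\title{Riesz Regression Without the First Step Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Riesz regression estimates the function that debiases a machine learning estimator. For generalized regressions and nonlinear functionals its objective depends on an unknown first step. The mean square error bound of Chernozhukov, Newey, Quintas-Mart\'inez and Syrgkanis then contains two terms that are typically as large as the mean square error of that first step. We give an estimator for which both terms are replaced by the square of a truncated entropy integral. If the first step lies in a class with sup norm entropy of order $u^{-\kappa}$, its contribution falls from $n^{-2/(2+\kappa)}$ to $1/n$ when $\kappa<2$, and to $n^{-2/\kappa}$ when $\kappa>2$. The result covers smooth residuals, arbitrary covariate distributions and misspecified projections. It needs no orthogonal loss and no comparison between norms. A lower bound shows that the new term is sharp. We also obtain asymptotic normality with no rate condition on the estimated representer.
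\end{abstract}

\section{Introduction}

Treatment and policy effects are often averages of a function $\gamma_0$ that is fitted by machine learning. Inference on them uses a bias correction, which involves a second function $\alpha_0$. \citet{cnqs}, henceforth CNQS, showed that $\alpha_0$ minimizes a quadratic objective that can be written down without a formula for $\alpha_0$. They called the resulting estimator a Riesz regression.

When $\gamma_0$ is a logistic or robust regression, or the effect is nonlinear in $\gamma_0$, this objective contains an unknown weight $v_\rho$ and an unknown derivative. CNQS plug in estimates of both. Their finite sample bound, in its general form (their Theorem 3.4, which specializes to their Theorems 3.2 and 2.1), is that with probability $1-\zeta$
\begin{equation}\label{eq:old}
\|\hat\alpha-\alpha_0\|^2\lesssim \delta_n^2+\|\alpha_*-\alpha_0\|^2+\frac{\ln(1/\zeta)}{n}
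+\|\hat v_\rho-v_\rho\|_X^2+\epsilon_{mn}^2 .
\end{equation}
Here $\delta_n$ is a critical radius and $\alpha_*$ is an approximation to $\alpha_0$ in the class being fitted. An oracle who knew $\gamma_0$ would pay the first three terms. The last two are the errors in the weight and the derivative, and are typically of order $\|\hat\gamma-\gamma_0\|^2$. So the bound is no better than the first step rate, however simple $\alpha_0$ may be.

Our main result removes this limit. Suppose that $\gamma_0$ lies in a class with sup norm metric entropy $H(u)$, and let
\begin{equation}\label{eq:rn}
r_n=\int_0^\infty\min\Big\{1,\sqrt{H(u)/n}\Big\}\,du .
\end{equation}
We give an estimator that satisfies \eqref{eq:old} with the last two terms replaced by $r_n^2$. For a H\"older ball of smoothness $\beta$ in $d$ dimensions, $n^{-2\beta/(2\beta+d)}$ becomes $1/n$ if $\beta>d/2$ and $n^{-2\beta/d}$ if $\beta<d/2$. Whenever $\int\sqrt{H}<\infty$, the oracle bound holds with no additional term.

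A second result is a lower bound. It shows that $r_n^2$ cannot be reduced in general, and that a small first step error alone does not allow any improvement of \eqref{eq:old}. Two further results come from the same construction. One is a first step with $L^4$ error of order $\sqrt{r_n}+n^{-1/4}$ for any covariate distribution. The other is asymptotic normality of the estimated effect without a product rate condition.

These gains have a cost. We need a smooth residual, which excludes unsmoothed quantile regression. Our curvature condition is stronger than that of CNQS, and we treat a single regression. Our estimator differs from theirs and searches over nets, so it is not computationally practical.

Representers have also been estimated adversarially \citep{cnss}, for general M-estimands \citep{vdl25}, and under endogeneity and shape constraints \citep{ccf}. The closest earlier route past the first step rate is orthogonal statistical learning \citep{fs}; see also \citet{vdl26}. It gives a fourth power of the $L^4$ nuisance error when the loss is Neyman orthogonal. The weighted Riesz objective is not orthogonal. Making it so introduces further nuisance functions, which must be modeled and learned. Entropy based rates in that theory also use a moment comparison or an interpolation inequality. We need neither of these, and we know of no earlier bound of the present kind for Riesz regression.

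Our construction draws on several known ideas. \citet{hw} showed that balancing over a small regression class can replace a rate for the representer, when the target is a linear functional of a conditional mean. \citet{gycf} and \citet{cs} give other refinements of the product rate for scalar parameters. We obtain balance by online multiplicative weights, as in work on multicalibration \citep{lnpr}. We combine this with the online chaining of \citet{cbl} and \citet{gg}, and with the multiplier $1+x+x^2/2$ of \citet{catoni}. Our first step uses the probe functions of \citet{gold}, and thresholded comparisons similar to those of \citet{ack}. Searching through shrinking nets goes back to \citet{lecam} and \citet{birge}. The lower bound is a mixture argument of the type in \citet{rtlv}.

Section \ref{sec:set} describes the setting and the estimator. Section \ref{sec:theory} gives the error bounds, the lower bound and the inference result. Proofs are in the Appendix.

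\section{Average Effects for a Smooth Generalized Regression}\label{sec:set}

\subsection{Parameters of Interest}

The data are i.i.d.\ copies of $W$, which includes regressors $X$. We write $\|\cdot\|$ and $\|\cdot\|_4$ for the $L^2$ and $L^4$ norms under the distribution of $W$, and $\|\cdot\|_\infty$ for the sup norm. Let $\Gamma$ be a closed linear subspace of $L^2(X)$. The generalized regression $\gamma_0\in\Gamma$ satisfies
\begin{equation}\label{eq:foc}
\E[\rho(W,\gamma_0)b(X)]=0\qquad\text{for all }b\in\Gamma ,
\end{equation}
where $\rho(W,\gamma)$ stands for a known function $\rho(W,a)$ evaluated at $a=\gamma(X)$. Primes denote derivatives in $a$. We do not assume that $\E[\rho(W,\gamma_0)\mid X]=0$, so $\Gamma$ may be misspecified.

The effect of interest is $\theta_0=\E[m(W,\gamma_0)]$. Let $\dot m(W,\gamma;f)$ be the derivative of $m$ at $\gamma$ in the direction $f$, which is linear in $f$. Put $w_0(X)=-\E[\rho'(W,\gamma_0)\mid X]$; this is $-v_\rho$ in CNQS. Like them, we assume there is a weighted Riesz representer $\alpha_0\in\Gamma$, meaning that
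\[
\E[w_0(X)\alpha_0(X)f(X)]=\E[\dot m(W,\gamma_0;f)]\qquad\text{for all bounded }f\in\Gamma.
\]
Their objective is $R(W,\gamma,\alpha)=-2\dot m(W,\gamma;\alpha)-\rho'(W,\gamma)\alpha(X)^2$. For bounded $\alpha\in\Gamma$ it satisfies
\begin{equation}\label{eq:risk}
\E[R(W,\gamma_0,\alpha)]=\E[w_0(\alpha-\alpha_0)^2]-\E[w_0\alpha_0^2].
\end{equation}

\begin{example}[Treatment Effect on a Smoothed Median]\label{ex:med}
Let $X=(D,Z)$ with $D$ binary, $\Gamma=L^2(X)$, $m(W,\gamma)=\gamma(1,Z)-\gamma(0,Z)$ and $\rho(W,a)=\tanh(Y-a)$. Then $\alpha_0$ is the usual inverse propensity weight divided by $w_0$. It depends on the propensity score and on the conditional law of $Y-\gamma_0(X)$, so it can be much simpler than $\gamma_0$. A plug-in weight has a first order error proportional to $\E[\rho''(W,\gamma_0)\mid X](\hat\gamma-\gamma_0)$. We will assume no structure on this conditional expectation.
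\end{example}

\begin{example}[Difference in Odds]\label{ex:odds}
Let $\rho(W,a)=Y-1/(1+e^{-a})$ and $m(W,\gamma)=e^{\gamma(1,Z)}-e^{\gamma(0,Z)}$, and let $\Gamma$ be any closed subspace, such as the closure of the additive functions. Both the weight and the derivative now depend on $\gamma_0$.
\end{example}

Fix known constants $0<\lambda\le1\le K$ and known classes $\G,\A\subset\Gamma$. The classes may change with $n$.

\begin{assumption}\label{a1}
(i) $\gamma_0\in\G$, and the functions in $\G$ take values in an interval $I$ of length at most $K$. (ii) On $I$, the function $\rho(W,\cdot)$ and its first three derivatives are bounded in absolute value by some $\bar\rho(W)$ with $\E[\bar\rho(W)^2\mid X]\le K^2$. (iii) $-\E[\rho'(W,\gamma)f(X)^2]\ge\lambda\|f\|^2$ for all $f\in\Gamma$ and all $\gamma$ in the convex hull of $\G$.
\end{assumption}

Consider a known functional $F(W,\gamma)$ together with known maps $\dot F(W,\gamma;f)$ that are linear in $f$. We call $F$ \emph{regular of size $s$} if, for all $\gamma\in\G$ and all bounded $f\in\Gamma$,
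\begin{gather}
\|F(W,\gamma)\|\le s,\qquad \|\dot F(W,\gamma;f)\|\le s\|f\|_\infty,\qquad |\E[\dot F(W,\gamma;f)]|\le s\|f\|,\notag\\
\big|\E[F(W,\gamma_0)-F(W,\gamma)-\dot F(W,\gamma;\gamma_0-\gamma)]\big|\le s\|\gamma-\gamma_0\|_4^2 .\label{eq:reg}
\end{gather}
We call $F$ \emph{affine} if the left side of \eqref{eq:reg} is always zero.

\begin{assumption}\label{a2}
For each $h\in\A-\A$, the functional $\gamma\mapsto\dot m(W,\gamma;h)$ is regular of size $K\|h\|$.
\end{assumption}

For linear $m$ this is just mean square continuity, Assumption 1 of CNQS. More generally, suppose $m(W,\gamma)=\varphi(W,\gamma(X_1),\dots,\gamma(X_k))$, where $\varphi$ and its first three derivatives in the last $k$ arguments are bounded. Suppose also that the law of each $X_i$ has a bounded density relative to the law of $X$. Then Assumption \ref{a2} follows from Taylor's theorem and the Cauchy--Schwarz inequality. This covers Examples \ref{ex:med} and \ref{ex:odds} under strict overlap.

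\subsection{Estimation}\label{sec:est}

We treat each difference of Riesz objectives as a functional of $\gamma_0$, and debias it. The representer of that functional may be impossible to learn. It is enough, however, to find a function in $\Gamma$ that has moderate norm and acts like the representer on $\G-\G$.

Let $H(u)\in[0,\infty]$ be the logarithm of the least number of closed sup norm balls of radius $u$, centered in $\G$, that cover $\G$. Define $r_n$ by \eqref{eq:rn}. Let $\sigma\in(0,K]$ bound the sup norm diameter of $\G$, and put $\sigma_j=2^{-j}\sigma$. For a sample of size $n$, let $J$ be the largest integer $j\in[0,\log_2n]$ with $H(\sigma_j)\le n$. For $1\le j\le J$, let $\G_j$ be a minimal $\sigma_j$-cover, and let $\pi_j\gamma$ be a point of $\G_j$ nearest to $\gamma$.

\medskip\noindent\emph{The balancing rule.} The inputs are observations $W_1,\dots,W_n$, a functional $F$, two anchors $\gamma_1,\gamma_2\in\G$, and numbers $L\ge1$ and $\eta,\tau>0$. Set $\pi_0\gamma=\gamma_1$ and define
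\begin{gather*}
\omega(W)=-\int_0^1\rho'\big(W,\gamma_1+u(\gamma_2-\gamma_1)\big)\,du,\qquad
\F_j=\{0\}\cup\{\pm(\pi_j\gamma-\pi_{j-1}\gamma):\gamma\in\G\},\\
a_j=\sqrt{\frac{\ln|\F_j|+L+j+1}{n}},\qquad r=\sigma_J+\sum_{j=1}^J\sigma_ja_j,\qquad \eta_j=\frac{\eta a_j}{\sigma_jr}.
\end{gather*}
Let $Q(x)=1+x+x^2/2$. Starting from $q_{1j}(f)=1/|\F_j|$ for $f\in\F_j$, compute for $t=1,\dots,n$
\begin{gather*}
f_{tj}=\frac{\sum_{f\in\F_j}q_{tj}(f)f}{\sum_{f\in\F_j}q_{tj}(f)},\qquad b_t=\frac1\tau\sum_{j=1}^Jf_{tj},\\
Z_t(f)=\dot F(W_t,\gamma_1;f)-\omega(W_t)b_t(X_t)f(X_t),\qquad q_{t+1,j}(f)=q_{tj}(f)\,Q(\eta_jZ_t(f)).
\end{gather*}
The output is $\hat b=n^{-1}\sum_tb_t$, a bounded element of $\Gamma$.

\medskip\noindent\emph{The debiased mean.} Given $n$ observations and $F,\gamma_1,\gamma_2,L,\eta$, we estimate $\E[F(W,\gamma_0)]$ as follows. If $L>n/64$, put $\hat T=0$. Otherwise run the balancing rule on the first $\lfloor n/2\rfloor$ observations with $\tau=72K^2\eta/\lambda$. Split the others into $\lceil8(L+1)\rceil$ groups of equal size, discarding any remainder. Let $\hat T$ be the median of the group averages of
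\[
F(W,\gamma_1)+\hat b(X)\rho(W,\gamma_1).
\]

\noindent\emph{The estimator of $\alpha_0$.} We use three independent blocks of $n$ observations each, a confidence level $\zeta\in(0,1)$, and a small constant $c_1\in(0,1)$ that depends only on $K$ and $\lambda$.
\begin{enumerate}
\item On the first block, compute the first step $\hat\gamma\in\G$ of Theorem \ref{thm:l4} below, with $L=\ln(4/\zeta)$.
\item Let $\|\cdot\|_n$ be the empirical $L^2$ norm of the second block, and let $t_k=2^{-k}$. For $1\le k\le k_n=\lceil\log_2n\rceil$, choose a maximal $c_1t_k$-separated subset $\mathcal N_k$ of $\A$ in this norm.
\item Start from any fixed $\alpha^{(0)}\in\A$. For $k=1,\dots,k_n$:
\begin{enumerate}
\item For each $\alpha\in\mathcal N_k$ with $\|\alpha-\alpha^{(k-1)}\|_n\le3t_k$, compute on the third block the debiased mean of
\[
F(W,\gamma)=R(W,\gamma,\alpha)-R(W,\gamma,\alpha^{(k-1)}),
\]
using $\gamma_1=\gamma_2=\hat\gamma$, $\eta=c_1$ and $L=\max\{1,c_1^2nt_k^2\}$.
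\item Let $\alpha^{(k)}$ be the candidate with the smallest debiased mean.
\end{enumerate}
\item Return $\hat\alpha=\alpha^{(k_n)}$.
\end{enumerate}
The procedure is automatic in the sense of CNQS. It uses $m$, $\rho$ and their derivatives, and no formula for a representer.

\section{Finite Sample Bounds and Large Sample Inference}\label{sec:theory}

Throughout, $C$ denotes a constant that depends only on $K$ and $\lambda$ and may change between appearances.

\subsection{Convergence Rates for $\hat\alpha$}

Fix a nonrandom $\alpha_*\in\A$, and let $\mathrm{star}(\A-\alpha_*)=\{\xi(\alpha-\alpha_*):\alpha\in\A,\ \xi\in[0,1]\}$. Let $\delta_n>0$ bound the critical radius of this set. That is, with independent random signs $\varepsilon_i$,
\[
\E\sup_{f\in\mathrm{star}(\A-\alpha_*),\ \|f\|\le\delta_n}\Big|\frac1n\sum_{i=1}^n\varepsilon_if(X_i)\Big|\le\delta_n^2 .
\]

\begin{assumption}\label{a3}
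$\|\alpha\|_\infty\le K$ and $\|\alpha-\alpha_*\|_\infty\le1$ for all $\alpha\in\A$.
\end{assumption}

\begin{theorem}\label{thm:main}
Under Assumptions \ref{a1}--\ref{a3}, with probability at least $1-\zeta$,
\[
\|\hat\alpha-\alpha_0\|^2\le C\Big(\delta_n^2+\|\alpha_*-\alpha_0\|^2+\frac{\ln(4/\zeta)}{n}+r_n^2\Big).
\]
\end{theorem}

The estimator does not use $\delta_n$ or $\alpha_*$. The radius $\delta_n$ refers to $\A$ alone, and not to a class of weights or to $m\circ\A$.

The term $r_n$ is never of larger order than the usual entropy rate for the first step, because $H(\epsilon)\le n\epsilon^2$ implies $r_n\le(1+K)\epsilon$. Approximation error in the first step is also allowed. Enlarging $\G$ by any functions in $\Gamma$ that are within sup norm distance $a$ of it increases $r_n$ by at most $a$.

\begin{corollary}\label{cor}
Suppose that Assumptions \ref{a1}--\ref{a3} hold and that $H(u)\le H_0u^{-\kappa}$ for all $u>0$, with $H_0$ and $\kappa$ fixed. For each fixed $\zeta$, with probability at least $1-\zeta$,
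\[
\|\hat\alpha-\alpha_0\|^2\le C\big(\delta_n^2+\|\alpha_*-\alpha_0\|^2\big)+
\begin{cases}O(n^{-1}),&\kappa<2,\\ O(n^{-1}\ln^2n),&\kappa=2,\\ O(n^{-2/\kappa}),&\kappa>2.\end{cases}
\]
\end{corollary}

The minimax mean square rate for a first step with this entropy is $n^{-2/(2+\kappa)}$, so the first step term improves by a power of $n$ for every $\kappa>0$. H\"older balls on a cube have $\kappa=d/\beta$. The case $\kappa<2$ is the one in which a first step can converge faster than $n^{-1/4}$, as CNQS require for inference in nonlinear problems. In all of that range, a bound on the first two terms, such as their bound for neural nets, carries over to generalized regressions unchanged.

The proof needs a first step that is accurate in $L^4$. The next result supplies one, and its proof gives the construction.

\begin{theorem}\label{thm:l4}
Under Assumption \ref{a1}, for each $L\ge1$ there is an estimator $\hat\gamma\in\G$, based on $n$ observations, such that with probability at least $1-e^{-L}$,
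\[
\|\hat\gamma-\gamma_0\|_4^4\le C\big(r_n^2+\sigma^2L/n\big).
\]
\end{theorem}

For $\kappa<2$ the right side is of order $1/n$. Boundedness and the optimal mean square rate would give only $n^{-2/(2+\kappa)}$.

\subsection{A Lower Bound}

Take $X$ uniform on $[0,1]$, $\Gamma=L^2(X)$, $m(W,\gamma)=\gamma(X)$, and the residual of Example \ref{ex:med}.

\begin{theorem}\label{thm:lower}
There are absolute constants $u_0,c>0$ such that the following holds for all $n\ge1$, $\bar H\ge1$ and $0<u\le u_0$. There is a class $\G\ni0$ of at most $e^{\bar H}$ functions bounded by $u$, and there is a class $\A$ of two functions. For every estimator $\tilde\alpha$, some distribution satisfies Assumptions \ref{a1}--\ref{a3} with $K=2$, $\lambda=1/2$ and $\alpha_*=\alpha_0\in\A$, and has
\[
\Pr\Big(\|\tilde\alpha-\alpha_0\|\ge c\,u\min\big\{1,\sqrt{\bar H/n}\big\}\Big)\ge\frac14 .
\]
This distribution also has $\|\gamma_0\|\le u\min\{1,\sqrt{\bar H/n}\}$.
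\end{theorem}

For these classes we can take $\delta_n=n^{-1/2}$, and $r_n\le u\min\{1,\sqrt{\bar H/n}\}$. So the term $r_n^2$ in Theorem \ref{thm:main} is attained up to a constant. Choosing $u=n^{-1/\kappa}$ and $\bar H=n$ gives a class with $H(v)\le v^{-\kappa}$ for all $v$. Hence $n^{-2/\kappa}$ in Corollary \ref{cor} is optimal over classes with that entropy. We do not claim optimality for each particular class.

The last sentence of the theorem says that the first step $\hat\gamma=0$ is as accurate, up to a constant, as any estimator of $\alpha_0$ can be. A bound that depends on the first step only through its error therefore cannot improve the order of \eqref{eq:old}. Information such as the entropy of $\G$ is necessary.

\subsection{Large Sample Inference for $\theta_0$}

Theorem \ref{thm:main} helps when $\alpha_0$ is easier to learn than $\gamma_0$. When $\alpha_0$ is harder, the balancing rule removes the product rate condition from inference.

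\begin{assumption}\label{a4}
(i) $m$, with derivative $\dot m$, is regular of size $K$. (ii) For $\gamma\in\G$ and bounded $f\in\Gamma$, we have $\|m(W,\gamma)-m(W,\gamma_0)\|\le K\|\gamma-\gamma_0\|_\infty$ and $|\E[\dot m(W,\gamma;f)-\dot m(W,\gamma_0;f)]|\le K\|\gamma-\gamma_0\|_\infty\|f\|$. (iii) As $n\to\infty$, $\sigma\to0$ and $\sqrt n\,r_n\to0$.
\end{assumption}

Part (iii) holds when a fixed class with a finite entropy integral is intersected with a sup norm ball whose radius tends to zero, however slowly. The ball may be centered at a preliminary estimator from separate data, provided it contains $\gamma_0$ with probability tending to one.

Divide $n$ observations into a fixed number of folds $I_\ell$ of about equal size. For each $\ell$, halve the observations outside $I_\ell$. On one half, compute $\hat\gamma_\ell$ from Theorem \ref{thm:l4} with $L=1/\sigma$, and any estimator $\hat\alpha_\ell\in\Gamma$ with $\|\hat\alpha_\ell\|_\infty\le K$. On the other half, compute $\hat b_\ell$ by the balancing rule with
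\[
F=m+\hat\alpha_\ell\,\rho,\qquad \gamma_1=\gamma_2=\hat\gamma_\ell,\qquad L=1/\sigma,\qquad \eta=r,\qquad \tau=n^{-1/2}.
\]
Let $\hat\theta$ and $\hat V$ be the sample mean and variance, over all folds, of
\[
m(W_i,\hat\gamma_\ell)+\{\hat\alpha_\ell(X_i)+\hat b_\ell(X_i)\}\rho(W_i,\hat\gamma_\ell),\qquad i\in I_\ell .
\]

\begin{theorem}\label{thm:clt}
Suppose that Assumptions \ref{a1} and \ref{a4} hold and that $\|\hat\alpha_\ell-\alpha_0\|\overset{p}{\to}0$ for each $\ell$. Then
\[
\sqrt n(\hat\theta-\theta_0)\overset{d}{\to}N(0,V)\quad\text{and}\quad\hat V\overset{p}{\to}V,
\]
where $V=\mathrm{Var}\{m(W,\gamma_0)+\alpha_0(X)\rho(W,\gamma_0)\}$.
\end{theorem}

The limit is that of Theorems 3.3 and 3.5 of CNQS. Those results assume $\sqrt n\|\hat\gamma_\ell-\gamma_0\|\|\hat\alpha_\ell-\alpha_0\|\overset{p}{\to}0$, whereas here $\hat\alpha_\ell$ may converge arbitrarily slowly.

\appendix
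\section{Proofs}

Since $H$ is nonincreasing, the definitions of $r_n$ and $J$ give
\begin{equation}\label{eq:facts}
\sigma_J\le2r_n+\frac{2\sigma}{n},\qquad \sum_{j=1}^J\sigma_j\sqrt{\frac{H(\sigma_j)}{n}}\le2r_n,\qquad r_{n'}^2\le\frac{n}{n'}\,r_n^2\quad(n'\le n).
\end{equation}
For the first inequality, either $H(\sigma_{J+1})>n$, so that $r_n\ge\sigma_{J+1}$, or $2^{J+1}>n$. Because $|\F_j|\le3e^{2H(\sigma_j)}$, the number $r$ in the balancing rule satisfies
\begin{equation}\label{eq:r}
r\le C\big(r_n+\sigma\sqrt{L/n}\big).
\end{equation}
By Assumption \ref{a1}, $\E[\omega^2\mid X]\le K^2$ and $\E[\omega f^2]\ge\lambda\|f\|^2$ for $f\in\Gamma$. In the next two lemmas Assumption \ref{a1} holds, and $F$ and the anchors are nonrandom. We write
\[
z(b,f)=\E[\dot F(W,\gamma_1;f)-\omega(W)b(X)f(X)],
\]
where the expectation is over $W$ only.

\begin{lemma}\label{lem:bal}
Let $F$ be regular of size $s$, and suppose $|\E[\dot F(W,\gamma_1;f)]|\le s_0\|f\|$ for bounded $f\in\Gamma$. If $\tau\ge72K^2\eta/\lambda$, then with probability at least $1-e^{-L}/2$,
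\[
\tau\|\hat b\|^2+|z(\hat b,\gamma_0-\gamma_1)|\le C\Delta,\qquad\text{where }\Delta=\tau s_0^2+\eta s^2+r^2/\eta .
\]
\end{lemma}

\begin{proof}
Let $\E_t$ be expectation given $W_1,\dots,W_{t-1}$, and put $v_t=2s^2+2K^2\|b_t\|^2$. Each $f\in\F_j$ has $\|f\|_\infty\le3\sigma_j$. Hence $\E_tZ_t(f)=z(b_t,f)$ and $\E_tZ_t(f)^2\le9\sigma_j^2v_t$.

Fix $j$. Let $N_t=\sum_fq_{tj}(f)$, so that $N_1=1$, and let $d_t=\frac92\eta_j^2\sigma_j^2v_t$. We have $Q>0$ and $Q(x)Q(-x)=1+x^4/4\ge1$. Using these facts, linearity of $z$ in $f$, and $1+x\le e^x$,
\[
\E_t\frac{N_{t+1}}{N_t}\le e^{\eta_jz(b_t,f_{tj})+d_t},\qquad
\E_t\frac{1}{Q(\eta_jZ_t(f))}\le e^{-\eta_jz(b_t,f)+d_t}.
\]
Dividing by the right sides and multiplying over $t$ gives nonnegative supermartingales that start at one. Put $x_j=L+j+1$. By Markov's inequality and a union bound, with probability at least $1-2e^{-x_j}$,
\begin{align*}
\ln N_{n+1}&\le\sum_t\{\eta_jz(b_t,f_{tj})+d_t\}+x_j,\\
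\sum_t\{\eta_jz(b_t,f)-d_t\}&\le\sum_t\ln Q(\eta_jZ_t(f))+\ln|\F_j|+x_j\qquad\text{for all }f\in\F_j .
\end{align*}
Also $\sum_t\ln Q(\eta_jZ_t(f))\le\ln N_{n+1}+\ln|\F_j|$. With $\bar v=n^{-1}\sum_tv_t$, it follows that for all $f\in\F_j$,
\begin{equation}\label{eq:regret}
z(\hat b,f)-\frac1n\sum_tz(b_t,f_{tj})\le9\eta_j\sigma_j^2\bar v+\frac{2a_j^2}{\eta_j}
=\frac{\sigma_ja_j}{r}\Big(9\eta\bar v+\frac{2r^2}{\eta}\Big).
\end{equation}
This holds for all $j$ at once with probability at least $1-\sum_{j\ge1}2e^{-x_j}\ge1-e^{-L}/2$.

By the definition of $b_t$,
\[
\sum_jz(b_t,f_{tj})=\tau z(b_t,b_t)\le\tau\big(s_0\|b_t\|-\lambda\|b_t\|^2\big)\le\frac{\tau s_0^2}{2\lambda}-\frac{\tau\lambda}{2}\|b_t\|^2 .
\]
Now sum \eqref{eq:regret} over $j$. Use $\sum_j\sigma_ja_j\le r$, $18\eta K^2\le\tau\lambda/4$ and $\|\hat b\|^2\le n^{-1}\sum_t\|b_t\|^2$. For every $f\in\F_1+\dots+\F_J$ we obtain
\[
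z(\hat b,f)+\frac{\tau\lambda}{4}\|\hat b\|^2\le\frac{\tau s_0^2}{2\lambda}+18\eta s^2+\frac{2r^2}{\eta}.
\]
Taking $f=0$ gives $\tau\|\hat b\|^2\le C\Delta$. Taking $f=\pm(\pi_J\gamma_0-\gamma_1)$ gives $|z(\hat b,\pi_J\gamma_0-\gamma_1)|\le C\Delta$. Finally, $\|\gamma_0-\pi_J\gamma_0\|_\infty\le\sigma_J\le r$ and $\eta\le\tau$, so
\[
|z(\hat b,\gamma_0-\pi_J\gamma_0)|\le r(s_0+K\|\hat b\|)\le r^2/\eta+\tau(s_0+K\|\hat b\|)^2\le C\Delta.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:mean}
Let $F$ be regular of size $s$. Suppose that $\gamma_1=\gamma_2$ or that $F$ is affine. Then with probability at least $1-e^{-L}$ the debiased mean satisfies
\[
\big|\hat T-\E[F(W,\gamma_0)]\big|\le C\eta s^2+\frac{C}{\eta}\Big(r_n^2+\frac Ln+\|\gamma_1-\gamma_0\|_4^2\,\|\gamma_2-\gamma_0\|_4^2\Big).
\]
\end{lemma}

Note that $\hat T$ is computed without knowledge of $s$.

\begin{proof}
If $L>n/64$, the error is at most $s\le\eta s^2+1/\eta$, which suffices. Suppose $L\le n/64$, and put $U=\|\gamma_1-\gamma_0\|_4\|\gamma_2-\gamma_0\|_4$. The error formula for linear interpolation, which is Taylor's formula where the anchors coincide, gives
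\[
|\rho(W,\gamma_0)-\rho(W,\gamma_1)+\omega(W)(\gamma_0-\gamma_1)|\le\tfrac12\bar\rho(W)\,|\gamma_0-\gamma_1|\,|\gamma_0-\gamma_2| .
\]
Multiply by a bounded $b\in\Gamma$, take expectations, and use \eqref{eq:foc} and \eqref{eq:reg}. This yields
\begin{equation}\label{eq:bias}
\big|\E[F(W,\gamma_1)+b(X)\rho(W,\gamma_1)]-\E[F(W,\gamma_0)]\big|\le|z(b,\gamma_0-\gamma_1)|+(s+K\|b\|)U .
\end{equation}
Condition on $\hat b$. The variable being averaged has standard deviation at most $s+K\|\hat b\|$. By Chebyshev's inequality, each group average is within $C(s+K\|\hat b\|)\sqrt{L/n}$ of its mean with probability at least $3/4$. By Hoeffding's inequality, the same is true of the median with probability at least $1-e^{-L-1}$.

Lemma \ref{lem:bal} with $s_0=s$ gives $\|\hat b\|\le C(s+r/\eta)$ and $|z(\hat b,\gamma_0-\gamma_1)|\le C(\eta s^2+r^2/\eta)$. So with probability at least $1-e^{-L}$ the total error is at most
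\[
C(\eta s^2+r^2/\eta)+C(s+r/\eta)\big(U+\sqrt{L/n}\big).
\]
The claim follows from the AM--GM inequality, \eqref{eq:facts} and \eqref{eq:r}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:l4}]
\emph{Step 1: improving a given estimate.} Let $\bar\gamma\in\G$ be nonrandom. We construct $\gamma^+\in\G$ such that, with probability at least $1-e^{-L}$,
\begin{equation}\label{eq:contract}
\|\gamma^+-\gamma_0\|_4^4\le C_0\big(r_n^2+\sigma^2L/n+\sigma^2\|\bar\gamma-\gamma_0\|_4^4\big),
\end{equation}
where $C_0$ depends only on $K$ and $\lambda$. For $1\le j\le J$ and $g_1,g_2\in\G_j$, let
\[
h=\mathrm{sign}(g_1-g_2)\,(|g_1-g_2|-2\sigma_j)_+,\qquad F(W,\gamma)=\big\{h(g_1-\gamma)-\sigma_j|h|-h^2/2\big\}(X).
\]
With $\dot F(W,\gamma;f)=-h(X)f(X)$, this functional is affine and regular of size $C\|h\|$. Write $T_j(g_1,g_2)=\E[F(W,\gamma_0)]$. Let $\hat T_j(g_1,g_2)$ be its debiased mean, with both anchors equal to $\bar\gamma$, with $L_j=L+j+2H(\sigma_j)$ in place of $L$, and with $\eta$ a small constant. By Lemma \ref{lem:mean} and a union bound, with probability at least $1-e^{-L}$, for all $j,g_1,g_2$,
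\[
|\hat T_j-T_j|\le\|h\|^2/4+e_j,\qquad e_j=C\big(r_n^2+L_j/n+\|\bar\gamma-\gamma_0\|_4^4\big).
\]
If $g_1=\pi_j\gamma_0$, then $T_j\le-\|h\|^2/2$, so $\hat T_j\le e_j$. If $g_2=\pi_j\gamma_0$, then
\[
h(g_1-\gamma_0)-\sigma_j|h|\ge|h|(|g_1-g_2|-2\sigma_j)=h^2,
\]
so $\hat T_j\ge\|h\|^2/4-e_j$.

Let $\gamma^+$ minimize $\sum_{j=1}^J\sigma_j^2\max_{g\in\G_j}\hat T_j(\pi_j\gamma,g)$ over $\gamma\in\G$. This criterion takes finitely many values. At $\gamma_0$ it is at most $\sum_j\sigma_j^2e_j$. For the pair $(\pi_j\gamma^+,\pi_j\gamma_0)$ we have $|h|\ge(|\gamma^+-\gamma_0|-4\sigma_j)_+$. Therefore
\[
\sum_{j=1}^J\sigma_j^2\big\|(|\gamma^+-\gamma_0|-4\sigma_j)_+\big\|^2\le8\sum_{j=1}^J\sigma_j^2e_j .
\]
For $0\le x\le\sigma$ we have
\[
x^4\le(8\sigma_J)^4+16^3\sum_{j=1}^J\sigma_j^2(x-4\sigma_j)_+^2 .
\]
Indeed, if $x\ge8\sigma_J$, the first $j$ with $8\sigma_j\le x$ satisfies $3\le j\le J$ and $x<16\sigma_j$. Apply this with $x=|\gamma^+-\gamma_0|$ and integrate. Since $\sigma_J^4\le K^2\sigma_J^2$ and $\sum_j\sigma_j^2H(\sigma_j)/n\le4r_n^2$, we obtain \eqref{eq:contract} from \eqref{eq:facts}.

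\emph{Step 2: classes of small diameter.} Suppose $\sigma\le c_0:=(4C_0)^{-1/2}$. Let $i_n=\lfloor\log_2n\rfloor$. Take disjoint subsamples of sizes $n_i=\lfloor2^{-i}n\rfloor\ge2^{-i-1}n$, for $i=1,\dots,i_n$. Start from any element of $\G$ and apply Step 1 repeatedly, for $i=i_n,\dots,1$, using subsample $i$ and $L+i$ in place of $L$. Each application is conditional on the earlier ones. By \eqref{eq:contract} and \eqref{eq:facts}, with probability at least $1-e^{-L}$ the final output satisfies
\[
\|\hat\gamma-\gamma_0\|_4^4\le4^{-i_n}\sigma^4+C_0\sum_{i=1}^{i_n}4^{1-i}\,2^{i+1}\Big(r_n^2+\frac{\sigma^2(L+i)}{n}\Big)\le C\Big(r_n^2+\frac{\sigma^2L}{n}\Big).
\]

\emph{Step 3: general classes.} Suppose $\sigma>c_0$. It suffices to prove the bound $Ce$, where $e=r_n^2+L/n$. Note that $r_n\ge(c_0/2)\min\{1,\sqrt{H(c_0/2)/n}\}$. If $n=1$ or $H(c_0/2)>n$, any element of $\G$ therefore works. Otherwise $H(c_0/2)/n\le Ce$.

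Cover $\G$ by $e^{H(c_0/2)}$ subsets of diameter at most $c_0$. Each has entropy at most $H(u/2)$ at radius $u$, so its entropy integral is at most $2r_n$. Run Step 2 in each subset on half of the data, with $L+1$ in place of $L$. This gives a list of candidates in $\G$. With probability at least $1-e^{-L-1}$, one of them, say $\gamma^*$, has $v:=\|\gamma^*-\gamma_0\|_4\le(Ce)^{1/4}$.

For each ordered pair of candidates $(\gamma_1,\gamma_2)$, put $h=\gamma_1-\gamma_2$ and
\[
F(W,\gamma)=\{h^3(\gamma_1-\gamma)-h^4/2\}(X).
\]
This functional is affine and regular of size $C\|h\|_4^2$. On the other half of the data, compute its debiased mean $\hat T(\gamma_1,\gamma_2)$. Use the full class $\G$, the anchors $\gamma_1,\gamma_2$, a small constant $\eta$, and $L+1+2H(c_0/2)$ in place of $L$. The bound of Lemma \ref{lem:mean} holds for all pairs with probability at least $1-e^{-L-1}$.

If either anchor is $\gamma^*$, the product term in that lemma is at most $v^2(v+\|h\|_4)^2$. Young's inequality then gives
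\[
|\hat T-\E[F(W,\gamma_0)]|\le\|h\|_4^4/8+Ce,\qquad
|\E[h^3(\gamma^*-\gamma_0)]|\le\|h\|_4^3v\le\|h\|_4^4/8+Ce .
\]
It follows that $\hat T(\gamma^*,\gamma_2)\le Ce$ for all $\gamma_2$, and that $\hat T(\gamma_1,\gamma^*)\ge\|\gamma_1-\gamma^*\|_4^4/4-Ce$ for all $\gamma_1$. Let $\hat\gamma$ minimize $\max_{\gamma_2}\hat T(\gamma_1,\gamma_2)$ over $\gamma_1$. Then $\|\hat\gamma-\gamma^*\|_4^4\le Ce$, and the triangle inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We use three published facts, in which $C$ is universal and $x\ge1$.
\begin{enumerate}
\item[(a)] Let a star-shaped class be bounded by one and have critical radius at most $\delta_n$. With probability at least $1-e^{-x}$, all its members satisfy $|\|f\|_n^2-\|f\|^2|\le\|f\|^2/2+C(\delta_n^2+x/n)$ \citep[Theorem 14.1]{wain}.
\item[(b)] For a class bounded by one, with probability at least $1-e^{-x}$, the empirical Rademacher average $\E_\varepsilon\sup_f|n^{-1}\sum_i\varepsilon_if(X_i)|$ is at most twice its expectation plus $x/n$ \citep[Lemma A.4]{bbm}.
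\item[(c)] If $y_1,\dots,y_N\in[-1,1]^n$ are at mutual Euclidean distance at least $a$, then $\E\max_l|\sum_i\varepsilon_iy_{li}|\ge C^{-1}\min\{a\sqrt{\ln N},a^2\}$. This is Sudakov minoration for Bernoulli processes \citep{tal}.
\end{enumerate}
Put $L=\ln(4/\zeta)$ and $\epsilon^2=\delta_n^2+\|\alpha_*-\alpha_0\|^2+L/n+r_n^2$. Call $k\in\{1,\dots,k_n\}$ \emph{coarse} if $t_k\ge C_1\epsilon$. We will fix $c_1$ first and then take $C_1\ge1/c_1$ large. The generic constant $C$ depends on neither. We define four events, each of which fails with probability at most $e^{-L}$.

First, by Theorem \ref{thm:l4}, $\|\hat\gamma-\gamma_0\|_4^4\le C\epsilon^2$.

Second, by (a), for all $\alpha\in\A$,
\begin{equation}\label{eq:norms}
\|\alpha-\alpha_*\|^2\le2\|\alpha-\alpha_*\|_n^2+C\epsilon^2,\qquad
\|\alpha-\alpha_*\|_n^2\le2\|\alpha-\alpha_*\|^2+C\epsilon^2 .
\end{equation}
Let $\mathcal B_k=\{\alpha\in\mathcal N_k:\|\alpha-\alpha_*\|_n\le5t_k\}$ and $\mathcal B_0=\{\alpha^{(0)}\}$. If $k$ is coarse or zero, all members of $\mathcal B_k$ then satisfy $\|\alpha-\alpha_*\|\le8t_k$.

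Third, consider $\{f\in\mathrm{star}(\A-\alpha_*):\|f\|\le8t_k\}$ for coarse $k$. By rescaling, its expected Rademacher average is at most $8t_k\delta_n$. Apply (b) with $x=nt_k\epsilon$. The empirical average is then at most $17t_k\epsilon$ for all coarse $k$, except with probability $\sum_{i\ge0}e^{-2^iC_1L}\le e^{-L}$. On this event and the second, (c) gives
\[
\min\Big\{c_1t_k\sqrt{\ln|\mathcal B_k|/n},\ c_1^2t_k^2\Big\}\le Ct_k\epsilon .
\]
For large $C_1$ the second entry exceeds the right side. Hence $\ln|\mathcal B_k|\le Cn\epsilon^2/c_1^2$.

Fourth, condition on the first two blocks, and suppose the three events above hold. Let $k$ be coarse and $(\alpha,\alpha')\in\mathcal B_k\times\mathcal B_{k-1}$. The functional $\rho'(W,\gamma)(\alpha^2-\alpha'^2)$ has derivative $\rho''(W,\gamma)(\alpha^2-\alpha'^2)f$. It is regular of size $C\|\alpha-\alpha'\|$ by Assumptions \ref{a1}(ii) and \ref{a3}. With Assumption \ref{a2}, this shows that $R(W,\gamma,\alpha)-R(W,\gamma,\alpha')$ is regular of size $Ct_k$. By Lemma \ref{lem:mean}, its debiased mean at stage $k$ has error at most
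\begin{equation}\label{eq:err}
Cc_1t_k^2+Cc_1^{-1}(\epsilon^2+c_1^2t_k^2)\le Cc_1t_k^2 .
\end{equation}
This holds for all such pairs and all coarse $k$, except with probability
\[
\sum_{k\text{ coarse}}\exp\big(Cn\epsilon^2/c_1^2-c_1^2nt_k^2\big)\le e^{-L}
\]
for large $C_1$, since $n\epsilon^2\ge L$.

Work on the intersection of the four events, which has probability at least $1-\zeta$. We show by induction that $\|\alpha^{(k)}-\alpha_*\|_n\le t_k$ when $k$ is zero or coarse. The case $k=0$ is Assumption \ref{a3}. Suppose the claim holds for $k-1$. Then $\alpha^{(k-1)}\in\mathcal B_{k-1}$, and all candidates at stage $k$ lie in $\mathcal B_k$. Maximality of $\mathcal N_k$ gives some $\alpha^\circ\in\mathcal N_k$ with $\|\alpha^\circ-\alpha_*\|_n\le c_1t_k$, and this $\alpha^\circ$ is a candidate. By \eqref{eq:risk}, \eqref{eq:err} and \eqref{eq:norms},
\[
\lambda\|\alpha^{(k)}-\alpha_0\|^2\le K\|\alpha^\circ-\alpha_0\|^2+Cc_1t_k^2\le Cc_1t_k^2 .
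\]
Using \eqref{eq:norms} again, $\|\alpha^{(k)}-\alpha_*\|_n^2\le Cc_1t_k^2$. We fix $c_1$ so that this is at most $t_k^2$, which completes the induction.

Let $k^*$ be the last coarse index, or zero if there is none. Since $\epsilon\ge n^{-1/2}$, we have $t_{k^*}\le2C_1\epsilon$. Each later stage $k$ moves the estimate by at most $3t_k$. Hence $\|\hat\alpha-\alpha_*\|_n\le4t_{k^*}\le8C_1\epsilon$, and the theorem follows from \eqref{eq:norms}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Put $u_n=(H_0/n)^{1/\kappa}$. For $n$ large enough that $u_n\le K$, we have $r_n\le u_n+\sqrt{H_0/n}\int_{u_n}^Ku^{-\kappa/2}\,du$. Evaluate the integral and apply Theorem \ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\xi$ be independent of $X$, with $\tanh\xi$ equal to $1/2$ with probability $1/3$ and to $-1/4$ otherwise. Then $\E\tanh\xi=0$. The function $w(u)=\E[1-\tanh^2(u+\xi)]$ has $w(0)=7/8$ and $w'(0)=2\E\tanh^3\xi=1/16$.

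Put $p=\min\{1,\bar H/(2n)\}$ and $N=\lfloor e^{\bar H}\rfloor-1$. Let $g_1,\dots,g_N$ be orthogonal functions that take the values $\pm1$ on $[0,p]$ and vanish elsewhere. Set $\G=\{0,ug_1,\dots,ug_N\}$. We define distributions $P_0,\dots,P_N$. Under all of them, $Y=\xi$ when $X>p$. When $X\le p$, let $Y=g_k(X)(u+\xi)$ under $P_k$ for $k\ge1$, and let $Y=\pm(u+\xi)$ with an independent fair sign under $P_0$.

Under $P_k$ with $k\ge1$, we have $\gamma_0=ug_k$ and $\alpha_0=8/7$. Under $P_0$, we have $\gamma_0=0$, while $\alpha_0$ equals $1/w(u)$ on $[0,p]$ and $8/7$ elsewhere. Let $\A$ consist of these two representers. For small $u_0$, their distance is at least a constant times $u\sqrt p$. Also $1/2\le-\rho'(W,a)\le1$ for $|a|\le u$, and $\tanh$ and its first three derivatives are bounded by $2$. So Assumptions \ref{a1}--\ref{a3} hold. In every case $\|\gamma_0\|\le u\sqrt p$.

The likelihood ratio $dP_k/dP_0$ has the form $1+g_k(X)\varphi(Y)$ with $|\varphi|\le1$. Under $P_0$, the law of $Y$ given $X$ is the same throughout $[0,p]$. The product of two of these ratios therefore has $P_0$-mean one if their indices differ, and at most $1+p$ otherwise. Hence
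\[
\chi^2\Big(\frac1N\sum_{k=1}^NP_k^n,\ P_0^n\Big)\le\frac{(1+p)^n-1}{N}\le\frac{e^{\bar H/2}-1}{e^{\bar H}-2}\le1 .
\]
The total variation distance is thus at most $1/2$. Any test between $P_0^n$ and the mixture has an error probability of at least $1/4$ under one of them. Apply this to the test that selects the element of $\A$ nearer to $\tilde\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
Fix a fold and drop the subscript $\ell$. Since $L=1/\sigma\to\infty$, Theorem \ref{thm:l4}, \eqref{eq:r} and Assumption \ref{a4}(iii) give
\[
\|\hat\gamma-\gamma_0\|_4^2=o_p(n^{-1/2}),\qquad r=o(n^{-1/2}).
\]
In particular $\tau\ge72K^2\eta/\lambda$ for large $n$. Conditional on $\hat\alpha$ and $\hat\gamma$, the functional $F=m+\hat\alpha\rho$ is regular of size $C$. By the definition of $\alpha_0$ and Assumptions \ref{a1}(ii) and \ref{a4}(ii), Lemma \ref{lem:bal} applies with $s_0=C(\sigma+\|\hat\alpha-\alpha_0\|)=o_p(1)$. Then $\Delta\le n^{-1/2}s_0^2+Cr=o_p(n^{-1/2})$, so
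\[
\|\hat b\|=o_p(1),\qquad z(\hat b,\gamma_0-\hat\gamma)=o_p(n^{-1/2}).
\]
Let $\hat\psi=m(W,\hat\gamma)+(\hat\alpha+\hat b)\rho(W,\hat\gamma)$ and $\psi_0=m(W,\gamma_0)+\alpha_0\rho(W,\gamma_0)$. Given the data outside the fold, \eqref{eq:bias} and \eqref{eq:foc} show that $\hat\psi-\psi_0$ has mean $o_p(n^{-1/2})$. Moreover,
\[
\|\hat\psi-\psi_0\|\le K\sigma+K\|\hat\alpha+\hat b-\alpha_0\|+K\sigma\|\alpha_0\|=o_p(1).
\]
Chebyshev's inequality within each fold now gives $\hat\theta=n^{-1}\sum_i\psi_0(W_i)+o_p(n^{-1/2})$, and the central limit theorem gives the first claim. By Markov's inequality, the sample mean of $(\hat\psi-\psi_0)^2$ tends to zero in probability. The second claim follows from this and the law of large numbers.
\end{proof}

\end{document}
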